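\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\Proof}{\noindent{\bf\underline{Proof}.}\ }
\newcommand{\fine}{~~\rule{1mm}{2mm}\par\medskip}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}

\title{The cost of smooth controls in viscoelasticity with exponential polynomial memory kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf\underline{Abstract}:} We consider a wave equation with persistent memory and Dirichlet boundary control, in a time larger than a control time of the wave equation. We ask how small the $L^2$ norm of a control of class $H^k_0(0,T;L^2(\Gamma))$ can be, if it steers the system from rest to a given smooth target. Without memory the infimum does not depend on $k$. When the kernel is a nonzero exponential polynomial, we prove that the infimum is $(k!)^{\kappa+o(1)}$ for every nonzero target whose components lie in the domain of all the powers of the Dirichlet laplacian. The exponent is $\kappa=1/2$ for a single exponential and $\kappa=1$ for every other such kernel.

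\section{Introduction}

A steering control of least $L^2$ norm usually jumps when it is switched on and off, so in practice it has to be replaced by a smoother one. For the wave equation and a smooth target this can be done with an arbitrarily small increase of the norm. Here we compute the price of smoothness for a material with memory.

We study the system
\begin{equation}\label{eq:model}
\begin{array}{l}
\displaystyle w''=\Delta w+bw+\int_0^tK(t-s)w(s)\dd s\,,\qquad w(0)=w'(0)=0\,,\\[3mm]
w=f\ \mbox{ on }\Gamma\,,\qquad w=0\ \mbox{ on }\partial\Omega\setminus\Gamma\,.
\end{array}
\end{equation}
The region $\Omega\subseteq\mathbb{R}^d$ is bounded and of class $C^2$, the set $\Gamma\subseteq\partial\Omega$ is relatively open, and $b\in\mathbb{R}$. Let $U=L^2(\Gamma)$, let $L=-\Delta$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$, and put
\[
X_k={\rm dom}\,L^{k/2}\times{\rm dom}\,L^{(k-1)/2}\,,\qquad X_\infty=\bigcap_kX_k\,.
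\]
Thus $X_0=L^2(\Omega)\times H^{-1}(\Omega)$, and $X_\infty$ contains $C_c^\infty(\Omega)\times C_c^\infty(\Omega)$. We write $\Lambda f=(w(T),w'(T))$, and $\Lambda_0f$ in the case $b=0$, $K=0$. Two assumptions are in force throughout.

\begin{itemize}
\item[(A)] The wave equation $u''=\Delta u$ is exactly controllable in $X_0$, with controls in $L^2(0,T_0;U)$, at some time $T_0<T$.
\item[(B)] $K$ is a real exponential polynomial, i.e.\ its Laplace transform $\hat K$ is a strictly proper rational function. The number $r$ of poles of $\hat K$, counted with multiplicity, is the \emph{order} of $K$.
\end{itemize}

The main example in (B) is a Prony sum $\sum_{j=1}^rc_je^{-a_jt}$, with $c_j\ne0$ and distinct $a_j$.

\begin{Definition}
The \emph{cost of order $k$} of a target $z\in X_k$ is
\[
J_k(z)=\inf\left\{\|f\|_{L^2(0,T;U)}\,:\ f\in H^k_0(0,T;U)\,,\ \Lambda f=z\right\}\,,
\]
where $H^0_0=L^2$ and $\inf\emptyset=+\infty$. The worst cost is
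\[
J_k^*=\sup\{J_k(z)\,:\ z\in X_k\,,\ \|z\|_{X_0}\le1\}\,.
\]
\end{Definition}

Note that the norm is the same for every $k$. Only the class of competitors changes.

For the wave equation, Ervedoza and Zuazua obtained the following result by minimizing a weighted $L^2$ norm (see~\cite{EZ}, in particular Sect.~5.2).

\begin{Theorem}\label{teo:EZ}
Under assumption {\rm(A)}, for every $k$ there is a bounded linear operator $S_0:X_0\to L^2(0,T;U)$ such that $\Lambda_0S_0=I$ and $S_0$ is also bounded from $X_k$ to $H^k_0(0,T;U)$.
\end{Theorem}

System~(\ref{eq:model}) inherits controllability with square integrable controls from the wave equation, see~\cite{PandBook,PandSharp}. Smooth controls were considered by Pandolfi and Triulzi~\cite{PT} for a string, and by Pandolfi~\cite{Pand} in any dimension. The last paper, which is our starting point, proves that $\Lambda$ maps $H^k_0(0,T;U)$ onto $X_k$ for $k=1,2$, while for $k\ge3$ the memory can push the final state out of $X_k$. So a smooth control which does hit a smooth target has to neutralize this effect. To our knowledge the cost of doing so has not been studied. It is given by our main result.

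\begin{Theorem}\label{teo:main}
Assume {\rm(A)}, {\rm(B)} and $K\ne0$. Let
\[
\kappa=\frac12\quad\mbox{if } r=1\,,\qquad\qquad\kappa=1\quad\mbox{if } r\ge2\,.
\]
Then:
\begin{enumerate}
\item $J_k^*<+\infty$ for every $k$.
\item For every $z\in X_\infty$, $z\ne0$,
\[
\lim_{k\to+\infty}\frac{\log J_k(z)}{k\log k}=\lim_{k\to+\infty}\frac{\log J_k^*}{k\log k}=\kappa\,.
\]
\end{enumerate}
\end{Theorem}

The next statement shows that the growth is due to the memory, and tells where it begins.

\begin{Theorem}\label{teo:gap}
Assume {\rm(A)} and {\rm(B)}.
\begin{enumerate}
\item If $K=0$ then $J_k(z)=J_0(z)$ for every $k$ and every $z\in X_k$.
\item For every $K$ we have $J_0(z)=J_1(z)=J_2(z)$ when $z\in X_2$.
\item If $|K(T)|\ne|K(0)|$, there is a proper closed subspace $Z$ of $X_0$ such that $J_3(z)>J_0(z)$ for every $z\in X_3\setminus Z$.
\end{enumerate}
\end{Theorem}

\begin{Remark}{\rm
\begin{enumerate}
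\item The minimum norm problem, although linear and quadratic, thus displays a Lavrentiev gap, and the gap grows factorially with $k$. The exponent $\kappa$ does not depend on $\Omega$, $\Gamma$, $T$, $b$, the target or the amplitude of $K$. Our proof gives no rate in the limits.
\item Theorem~\ref{teo:main} also holds for the viscoelastic solid
\[
w''=\Delta w+\int_0^tM(t-s)\Delta w(s)\dd s\,,\qquad M(t)=-\sum_{j=1}^rm_je^{-a_jt}\,,
\]
with $m_j>0$, distinct $a_j>0$ and $\sum m_j/a_j<1$. Indeed, $s^2/(1+\hat M(s))$ has $r$ finite poles and equals $s^2+2as+O(1)$ at infinity, where $2a=\sum m_j$. Hence $e^{at}w$ solves~(\ref{eq:model}) with a kernel of order $r$ (MacCamy's transformation, see~\cite{PandBook}). The substitution preserves $X_k$ and $H^k_0$, and changes the norms of $X_0$ and $L^2$ by bounded factors. So $\kappa=1/2$ for the standard linear solid, and $\kappa=1$ as soon as there are two relaxation times.
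\item We shall see that smoothness amounts to $k-2$ moment constraints with values in $U$. Controllability under a fixed family of linear constraints, and the dual inequality, were studied by Ervedoza~\cite{Erv}. Here we need the sharp growth of the constant when the family increases. The constraints are exponential polynomials taken from a space of dimension about $rk/2$, and for $r\ge3$ they span only a fraction of it. We handle them by adapting the Wronskian method of Osgood~\cite{Osg} and Steinmetz~\cite{Ste} for the second main theorem of value distribution theory with moving targets.\fine
\end{enumerate}}
\end{Remark}

\subsection{Preliminaries}

The facts recalled here can be found in~\cite{Lions,PandBook}. We use complex spaces. This does not change the cost of a real target, since a control can be replaced by its real part. The letter $C$ denotes constants which do not depend on $k$.

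Let $\{\phi_n\}$ be a real orthonormal basis of $L^2(\Omega)$ with $L\phi_n=\lambda_n^2\phi_n$ and $0<\lambda_1\le\lambda_2\le\dots$. Let $\gamma_1$ be the exterior normal derivative on $\Gamma$, and $\Psi_n=\gamma_1\phi_n/\lambda_n$. By (A) and the direct inequality,
\begin{equation}\label{eq:Riesz}
\{\Psi_ne^{\pm i\lambda_nt}\}\ \mbox{ is a Riesz sequence in } L^2(0,T_0;U)\,.
\end{equation}
In particular, the $\Psi_n$ which belong to the same eigenvalue are linearly independent.

The operator $\A(\xi,\eta)=(\eta,-L\xi)$ is an isomorphism of $X_{k+1}$ onto $X_k$ and generates a unitary group in every $X_k$. The embedding $X_{k+1}\subseteq X_k$ is compact. For $g\in U$, let $Dg$ be the harmonic function equal to $g$ on $\Gamma$ and to $0$ on $\partial\Omega\setminus\Gamma$. The operator $D:U\to L^2(\Omega)$ is compact, and
\begin{equation}\label{eq:D}
(Dg,0)\in X_1\quad\Longrightarrow\quad g=0\,.
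\end{equation}

Let $P=\partial_t^2-b-K*$, where $*$ is convolution in time. Then~(\ref{eq:model}) reads
\begin{equation}\label{eq:abstract}
Pw+L(w-Df)=0\,.
\end{equation}
We denote its solution by $w_f$. The map $f\mapsto(w_f,w_f')$ is bounded from $L^2(0,T;U)$ to $C([0,T];X_0)$. The difference between $w_f$ and the solution of the wave equation with the same control has zero boundary values, and solves the wave equation with source $bw_f+K*w_f$. Hence
\begin{equation}\label{eq:diff}
\Lambda-\Lambda_0\ \mbox{ is bounded from $L^2(0,T;U)$ to $X_1$.}
\end{equation}
The symbol of $P$ is the rational function of degree $r+2$
\[
p(s)=s^2-b-\hat K(s)\,.
\]
We denote by $q$ the denominator of $\hat K$ in lowest terms, so that $q$ has degree $r$.

\section{The moment problem}

Let $\zeta_n$ be the function whose Laplace transform is $1/(p(s)+\lambda_n^2)$. The Fourier coefficients of $\Lambda f=(\xi,\eta)$ with respect to $\{\phi_n\}$ are
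\begin{equation}\label{eq:moments}
\begin{array}{l}
\displaystyle\xi_n=-\int_0^T\zeta_n(t)\langle f(T-t),\gamma_1\phi_n\rangle_U\dd t\,,\\[4mm]
\displaystyle\eta_n=-\int_0^T\zeta_n'(t)\langle f(T-t),\gamma_1\phi_n\rangle_U\dd t\,.
\end{array}
\end{equation}
For a finitely supported sequence $v=\{(\alpha_n,\beta_n)\}$, with $l^2$ norm $\|v\|$, we put
\[
y_v(t)=\sum_n\Psi_n\left[\alpha_n\lambda_n\zeta_n(t)+\beta_n\zeta_n'(t)\right]\,.
\]
Then $\Lambda f=(\xi,\eta)$ if and only if, for every $v$,
\begin{equation}\label{eq:duality}
\int_0^T\!\!\int_\Gamma y_v(t)f(T-t)\dd\Gamma\dd t=-\sum_n\left(\alpha_n\xi_n+\beta_n\frac{\eta_n}{\lambda_n}\right)\,.
\end{equation}
The modulus of the right hand side is at most $\|v\|\,\|(\xi,\eta)\|_{X_0}$. Moreover,
\begin{equation}\label{eq:yhat}
\hat y_v(s)=\gamma_1\left(p(s)+L\right)^{-1}\sum_n\left(\alpha_n+s\frac{\beta_n}{\lambda_n}\right)\phi_n\,.
\end{equation}

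Smooth controls will have to solve further moment equations. To write them, let
\[
p_{2n}(s)=p(s)^n\,,\qquad p_{2n+1}(s)=s\,p(s)^n\,,\qquad N_j(t)=\frac1{2\pi i}\oint p_j(s)e^{st}\dd s\,,
\]
where the contour surrounds the poles of $\hat K$. Thus $p_j-\hat N_j$ is a monic polynomial of degree $j$, and
\[
N_0=N_1=0\,,\qquad N_2=-K\,.
\]
We define
\begin{gather*}
\ell_jf=\int_0^TN_j(t)f(T-t)\dd t\in U\,,\\
\cF_k=\left\{f\in L^2(0,T;U)\,:\ \ell_jf=0\ \mbox{ for } 0\le j<k\right\}\,.
\end{gather*}

\section{The system with controls of class $H^k_0(0,T;U)$}

The first lemma carries to every order the integration by parts which reveals the obstruction in~\cite{Pand}.

\begin{Lemma}\label{lem:expansion}
Let $k\ge1$. The operator $\Lambda_0$ is bounded from $H^k_0(0,T;U)$ to $X_k$, and there is a compact operator $B_k$ between these spaces such that
\begin{equation}\label{eq:expansion}
\Lambda f=\sum_{j<k}\A^{-j}(D\ell_jf,0)+\Lambda_0f+B_kf\,.
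\end{equation}
For $f\in H^k_0(0,T;U)$ we have $\Lambda f\in X_k$ if and only if $f\in\cF_k$.
\end{Lemma}

\Proof Let $\cH^j$ be the space of the $g\in H^j(0,T;U)$ whose derivatives of order less than $j$ vanish at $t=0$. The map $g\mapsto w_g$ is a convolution in time. So $w_g'=w_{g'}$ if $g\in\cH^1$, and $Pw_g=w_{Pg}$ if $g\in\cH^2$. Since $\A^{-1}(\xi,\eta)=(-L^{-1}\eta,\xi)$, equation~(\ref{eq:abstract}) gives
\begin{align}
\label{eq:one}\Lambda g&=(Dg(T),0)+\A^{-1}\Lambda g'+Bg&&(g\in\cH^1)\,,\\
\label{eq:two}\Lambda g&=(Dg(T),0)+\A^{-1}(Dg'(T),0)+\A^{-2}\Lambda Pg&&(g\in\cH^2)\,.
\end{align}
Here $Bg=\left(L^{-1}(bw_g+K*w_g)(T),0\right)$, so that $B$ is bounded from $L^2(0,T;U)$ to $X_2$.

Let $P_j$ be the operator with symbol $p_j$. If $f\in H^k_0(0,T;U)$ and $j<k$ then $(P_jf)(T)=\ell_jf$, because the differential part of $P_jf$ vanishes at $T$. We apply~(\ref{eq:two}) $\lfloor k/2\rfloor$ times, and then~(\ref{eq:one}) once if $k$ is odd. We get
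\[
\Lambda f=\sum_{j<k}\A^{-j}(D\ell_jf,0)+\A^{-k}\Lambda P_kf+B_k'f\,,
\]
where $B_k'$ is bounded with values in $X_{k+1}$. For the wave equation the same computation gives $\Lambda_0f=\A^{-k}\Lambda_0f^{(k)}$. Now
\[
\Lambda P_kf-\Lambda_0f^{(k)}=\Lambda\left(P_kf-f^{(k)}\right)+(\Lambda-\Lambda_0)f^{(k)}\,.
\]
The map $f\mapsto P_kf-f^{(k)}$ is bounded with values in $\cH^1$, and $\Lambda:\cH^1\to X_0$ is compact by~(\ref{eq:one}). The last term is compact in $X_0$ by~(\ref{eq:diff}). This proves~(\ref{eq:expansion}).

If $f\in\cF_k$, then $\Lambda f\in X_k$. Otherwise let $j<k$ be the first index with $\ell_jf\ne0$. The corresponding term of~(\ref{eq:expansion}) is not in $X_{j+1}$, by~(\ref{eq:D}), while all the others are. So $\Lambda f\notin X_k$.\fine

The boundary conditions which define $H^k_0$ disappear under $L^2$ limits, while the constraints $\ell_jf=0$ survive. We prove that nothing else survives.

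\begin{Lemma}\label{lem:relax}
For every $z\in X_k$ we have
\[
J_k(z)=\inf\left\{\|f\|_{L^2(0,T;U)}\,:\ f\in\cF_k\,,\ \Lambda f=z\right\}\,.
\]
\end{Lemma}

\Proof We can assume $k\ge1$. The inequality $\ge$ follows from Lemma~\ref{lem:expansion}.

Let $\{\chi_j\}$ be a basis of the span of the functions $N_j(T-\cdot)$, $j<k$. Choose $\theta_j\in C_c^\infty(0,T)$ with $\int_0^T\chi_j\theta_l\dd t=\delta_{jl}$. Then
\[
\Pi f=f-\sum_j\theta_j\int_0^T\chi_j(t)f(t)\dd t
\]
is a bounded projection of $L^2(0,T;U)$ onto $\cF_k$, and $I-\Pi$ is bounded with values in $H^{k+1}_0(0,T;U)$. In particular $\cF_k\cap H^k_0$ is dense in $\cF_k$.

Let $S=\Pi S_0$, with $S_0$ as in Theorem~\ref{teo:EZ}. We have
\[
\Lambda S-I=(\Lambda-\Lambda_0)S-\Lambda_0(I-\Pi)S_0\,.
\]
By~(\ref{eq:diff}) and Lemma~\ref{lem:expansion}, this operator is compact both in $X_0$ and in $X_k$. So $\Lambda S$ is Fredholm of index zero in both spaces. Call $Z_0$, $Z_k$ its kernels and $Y_0$, $Y_k$ its ranges. The natural map $X_k/Y_k\to X_0/Y_0$ is onto, since $X_k$ is dense in $X_0$. On the other hand
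\[
\dim X_k/Y_k=\dim Z_k\le\dim Z_0=\dim X_0/Y_0\,.
\]
Hence this map is bijective and $Z_k=Z_0$. It follows that
\begin{equation}\label{eq:reg}
x\in X_0\,,\quad\Lambda Sx\in X_k\quad\Longrightarrow\quad x\in X_k\,.
\end{equation}

Now let $f\in\cF_k$ and $\Lambda f=z$. Take $f_n\in\cF_k\cap H^k_0$ with $f_n\to f$ in $L^2$. Under $\Lambda$, the space $\cF_k$ and its dense subspace $\cF_k\cap H^k_0$ have the same image in the finite dimensional space $X_0/Y_0$. So, after corrections which tend to zero, we can assume $z-\Lambda f_n\in Y_0$. Then $z-\Lambda f_n=\Lambda Sx_n$ with $x_n\to0$ in $X_0$, and $x_n\in X_k$ by~(\ref{eq:reg}). The controls $f_n+Sx_n$ belong to $H^k_0(0,T;U)$, steer the system to $z$, and converge to $f$ in $L^2$.\fine

\subsection{The first gap}

We prove Theorem~\ref{teo:gap}. We have $\cF_k=L^2(0,T;U)$ if $k\le2$, and for every $k$ if $K=0$. So the first two items follow from Lemma~\ref{lem:relax}.

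For the third item we use that $\Lambda$ is onto $X_0$. This known fact is also a by-product of Section~\ref{sec:upper}. Let $f_z\in(\ker\Lambda)^\perp$ be the steering control of least norm. The infimum in Lemma~\ref{lem:relax} is attained when it is finite. Hence, for $z\in X_3$, we have $J_3(z)=J_0(z)$ exactly when $z$ belongs to the closed subspace
\[
Z=\{z\in X_0\,:\ \ell_2f_z=0\}\,.
\]
Suppose that $Z=X_0$, and let $f(t)=K(T-t)g$ with $g\in U$, $g\ne0$. Then $f$ is orthogonal to $(\ker\Lambda)^\perp$. So $\Lambda f=0$, and $\Lambda_0f\in X_1$ by~(\ref{eq:diff}). An integration by parts in $\Lambda_0f=-\A\int_0^Te^{(T-t)\A}(Df(t),0)\dd t$ gives
\[
\Lambda_0f=\left[K(0)-K(T)e^{T\A}\right](Dg,0)+\A^{-1}\Lambda_0f'\,.
\]
The operator in brackets is invertible in $X_0$ and in $X_1$, because $e^{T\A}$ is unitary and $|K(T)|\ne|K(0)|$. Hence $(Dg,0)\in X_1$, which contradicts~(\ref{eq:D}).\fine

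\section{When the order of smoothness tends to infinity}

We prove Theorem~\ref{teo:main}. Since $J_k(z)\le J_k^*\|z\|_{X_0}$, it is sufficient to bound $J_k(z)$ from below and $J_k^*$ from above. Both bounds come from one lemma on sequences of holomorphic functions, which we state first.

\subsection{The roots of $p(s)=\omega$}\label{sec:roots}

Let $\overline\Sigma$ be the compact connected Riemann surface of the Galois closure of the extension $\mathbb{C}(s)/\mathbb{C}(p)$. It carries a meromorphic function $\omega$ and $r+2$ distinct meromorphic functions $s_1,\dots,s_{r+2}$ such that
\[
p(s_j)=\omega\,.
\]
The Galois group $G$ acts on $\overline\Sigma$ and leaves $\omega$ invariant. It is transitive on each fibre of $\omega$, and it permutes the functions $s_j$ transitively.

Let $\Sigma=\overline\Sigma\setminus\omega^{-1}(\infty)$. Let $\cO$ be the ring of the functions which are meromorphic on $\overline\Sigma$ and holomorphic on $\Sigma$. It contains $\omega$ and every $s_j$. We fix a point $x_\infty\in\omega^{-1}(\infty)$ and we number the roots so that, at $x_\infty$,
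\[
s_1^2\sim s_2^2\sim\omega\,,\qquad s_3,\dots,s_{r+2}\ \mbox{ tend to the poles of $\hat K$.}
\]
For large $\rho$, the set $\{|\omega|=\rho^2\}$ consists of one closed curve around each point of $\omega^{-1}(\infty)$. We call $\cC_\rho$ the curve around $x_\infty$.

Let $k$ run over an infinite set of positive integers, on which we fix a free ultrafilter $\mathcal{U}$. For a sequence $u=(u_k)$ of holomorphic functions on $\Sigma$ and a compact set $E\subseteq\Sigma$ we put
\[
[u]_E=\lim_{\mathcal{U}}\frac1k\log\max_E|u_k|\,.
\]
The sequence is \emph{moderate} if $[u]_E<+\infty$ for every $E$, and \emph{negligible} if $[u]_E=-\infty$ for every $E$. Let $\cR$ be the ring of moderate sequences modulo negligible ones (a construction in the style of Colombeau~\cite{Col}). The numbers $[u]_E$ are well defined on $\cR$.

The ring $\cR$ contains $\cO$, as sequences which do not depend on $k$. It also contains the field $\F$ of the classes of sequences of constant functions. We prove in the Appendix that $\cR$ is an integral domain. Let $\M$ be the subfield of its field of fractions generated by $\F$ and $\cO$. The group $G$ acts on the field of fractions, fixes the elements of $\F$ and preserves $\M$.

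We measure growth at $x_\infty$ by
\[
\deg u=\limsup_{\rho\to+\infty}\frac{[u]_{\cC_\rho}}{\log\rho}\,.
\]
For example, the sequence $(s_1^k)$ has degree $1$.

\begin{Lemma}\label{lem:W}
Let $g_1,\dots,g_{r+2}$ be nonzero elements of $\cR$ which are permuted by $G$ and satisfy $\deg g_j<+\infty$. Let $\cV=\sum_j\M g_j$. Let $u_1,\dots,u_m$ be a basis of $\cV$ over $\M$, made of linear combinations of the $g_j$ with coefficients in $\cO$. If $\deg u_j\le d_j\in\mathbb{R}$ for every $j$, then
\[
d_1+\dots+d_m\ge0\,.
\]
\end{Lemma}

The proof is in the Appendix.

\subsection{The lower bound}

Let $z=(\xi,\eta)\in X_\infty$, $z\ne0$, and let $c>0$. We suppose that $J_k(z)<k^{ck}$ for infinitely many $k$, and we prove that $c\ge\kappa$. In this subsection $k$ runs over these values.

By Lemma~\ref{lem:expansion} there are $f_k\in\cF_k$ with $\Lambda f_k=z$ and $\|f_k\|_{L^2}\le k^{ck}$. We fix $n$ such that $(\xi_n,\eta_n)\ne0$, and $R$ such that the disc $|s|<R$ contains the poles of $\hat K$ and the zeros of $p+\lambda_n^2$. Consider the entire functions
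\[
\tilde F_k(s)=\int_0^Te^{st}\langle f_k(T-t),\gamma_1\phi_n\rangle_U\dd t\,.
\]
By~(\ref{eq:moments}),
\[
(\xi_n,\eta_n)=-\frac1{2\pi i}\oint_{|s|=R}\frac{(1,s)\,\tilde F_k(s)}{p(s)+\lambda_n^2}\dd s\,.
\]
So $\max_{|s|=R}|\tilde F_k|$ is bounded away from zero. Let $F_k$ be $\tilde F_k$ divided by this maximum. On $|s|=k$ we have $|F_k|\le Ck^{ck}e^{Tk}$. Hadamard's three circles theorem, with radii $R$ and $k$, gives
\begin{equation}\label{eq:growth}
\limsup_{k}\frac1k\log\max_{|s|\le\rho}|F_k(s)|\le c\log\frac\rho R\qquad(\rho\ge R)\,.
\end{equation}
Since $f_k\in\cF_k$, we also have
\begin{equation}\label{eq:vanish}
\oint_{|s|=R}p_j(s)F_k(s)\dd s=0\qquad(0\le j<k)\,.
\end{equation}

Let $g_j=(F_k(s_j))_k$. These sequences are moderate by~(\ref{eq:growth}), and they are permuted by $G$. They are nonzero in $\cR$, since $F_k(s_j)$ has maximum modulus $1$ on the compact set $\{|s_j|=R\}\subseteq\Sigma$. Again by~(\ref{eq:growth}),
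\[
\deg g_1\le c\,,\qquad\deg g_2\le c\,,\qquad\deg g_j\le0\quad(j\ge3)\,.
\]

We now write the generating function of the moments as a sum over roots, a device from the polynomial and rational moment problems (see~\cite{BB,Pak}). Near $x_\infty$, for $\epsilon=0,1$, the residue theorem gives
\[
\sum_{j\ge3}\frac{s_j^\epsilon F_k(s_j)}{p'(s_j)}=\frac1{2\pi i}\oint_{|s|=R}\frac{s^\epsilon F_k(s)}{p(s)-\omega}\dd s=-\sum_{l\ge0}\frac{\omega^{-l-1}}{2\pi i}\oint_{|s|=R}p_{2l+\epsilon}F_k\dd s\,.
\]
By~(\ref{eq:vanish}) the modulus of the last sum is at most $(C/|\omega|)^{k/2}$. Choose a nonzero polynomial $a$ such that $a_j=a(\omega)/p'(s_j)\in\cO$ for every $j$. Then
\[
M_\epsilon=\sum_{j\ge3}a_js_j^\epsilon g_j\qquad\mbox{satisfies}\qquad\deg M_\epsilon\le-1\,.
\]

\emph{The elements $M_0$ and $M_1$ are not both zero.} Suppose that $M_\epsilon=0$ and put $b_j=a_js_j^\epsilon g_j$. The sum of all the $b_j$ is $G$-invariant and equals $b_1+b_2$. We average over $G$ and use transitivity. We find
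\[
\sum_jb_j=\frac2{r+2}\sum_jb_j\,,
\]
and so $b_1+b_2=0$. If this holds for both values of $\epsilon$, then $(s_1-s_2)a_1g_1=0$, which is false in the integral domain $\cR$.

Let $\cV'=\sum_{j\ge3}\M g_j$, and put
\[
m_1=\dim(\M M_0+\M M_1)\ge1\,,\qquad m_2=\dim\cV/\cV'\le2\,.
\]
We select a basis of $\cV$ first among $M_0,M_1$, then among the $g_j$ with $j\ge3$, and finally among $g_1,g_2$. Lemma~\ref{lem:W} gives
\[
m_2\,c\ge m_1\,.
\]
Hence $c\ge1/2$, and $c\ge1$ if $m_2\le1$.

It remains to consider $r\ge2$ and $m_2=2$. In this case $g_1$ is not in the span of the other $g_j$. By transitivity this is true of every $g_j$, so that $g_1,\dots,g_{r+2}$ are linearly independent over $\M$. Since $s_3\ne s_4$, we get $m_1=2$, and again $c\ge1$. We have proved that
\begin{equation}\label{eq:lower}
\liminf_{k\to+\infty}\frac{\log J_k(z)}{k\log k}\ge\kappa\,.
\end{equation}

\subsection{The upper bound}\label{sec:upper}

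Let $\mathcal{E}_k$ be the space of the functions $\chi(t)=\sum_{j<k}N_j(t)x_j$ with $x_j\in U$. We are going to prove the following inequality.

\begin{Lemma}\label{lem:obs}
Let $K\ne0$ and $\nu'>\kappa$. For every sufficiently large $k$, every finitely supported $v$ and every $\chi\in\mathcal{E}_k$,
\[
\|v\|\le k^{\nu'k}\,\|y_v-\chi\|_{L^2(0,T;U)}\,.
\]
\end{Lemma}

Let us first see that this completes the proof of Theorem~\ref{teo:main}. Let $z\in X_0$ and let $k$ be large. The functional which sends $y_v-\chi$ to the right hand side of~(\ref{eq:duality}) is well defined, with norm at most $k^{\nu'k}\|z\|_{X_0}$. We extend it to $L^2(0,T;U)$ and represent it as integration against $f(T-\cdot)$. The choice $v=0$ gives $f\in\cF_k$, and the choice $\chi=0$ gives $\Lambda f=z$. By Lemma~\ref{lem:relax}, $J_k^*\le k^{\nu'k}$ for large $k$. The spaces $\cF_k$ decrease with $k$, so the same lemma shows that every $J_k^*$ is finite. Together with~(\ref{eq:lower}), this proves the theorem.

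The proof of Lemma~\ref{lem:obs} is in three steps.

\paragraph{Step 1: separation of the high frequencies.}
By Rouch\'e's theorem, for large $n$ the function $p+\lambda_n^2$ has two simple conjugate zeros $\sigma_n^\pm=\pm i\lambda_n+o(1)$, while its other $r$ zeros approach the poles of $\hat K$. Take a large $R$ such that no function $p+\lambda_n^2$ vanishes on $|s|=R$. This circle encloses the poles of $\hat K$ and all these zeros, except the $\sigma_n^\pm$ with $n$ in a cofinite set $\mathcal{I}$. Moreover $\min\mathcal{I}\to+\infty$ as $R\to+\infty$.

Write $v=v_0+v_1$, where $v_1$ is the part of $v$ supported in $\mathcal{I}$. For $n\in\mathcal{I}$ put
\[
c_n^\pm=\frac{\lambda_n\alpha_n+\sigma_n^\pm\beta_n}{p'(\sigma_n^\pm)}=\frac{\beta_n\mp i\alpha_n}2+o(1)\left(|\alpha_n|+|\beta_n|\right)\,.
\]
We fix $R$ so large that $\|v_1\|\le C\|\{c_n^\pm\}\|_{l^2}$ and
\begin{equation}\label{eq:Riesz2}
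\{\Psi_ne^{\sigma_n^\pm t}\}_{n\in\mathcal{I}}\ \mbox{ is a Riesz sequence in } L^2(0,T_0;U)\,.
\end{equation}
To obtain~(\ref{eq:Riesz2}) we expand $e^{(\sigma_n^\pm\mp i\lambda_n)t}$ in powers of $t$, as in~\cite{DS}. If $|\sigma_n^\pm\mp i\lambda_n|\le\varepsilon$ on $\mathcal{I}$, then~(\ref{eq:Riesz}) gives, for arbitrary coefficients,
\[
\Big\|\sum_{n\in\mathcal{I},\pm} c_n^\pm\Psi_n\big(e^{\sigma_n^\pm t}-e^{\pm i\lambda_nt}\big)\Big\|_{L^2(0,T_0;U)}\le C\left(e^{\varepsilon T_0}-1\right)\|\{c_n^\pm\}\|_{l^2}\,.
\]
This is a small perturbation when $R$ is large.

Let $E=y_v-\chi$. Its Laplace transform $h$ is a strictly proper rational function with values in $U$. We put
\[
\delta=\|E\|_{L^2(0,T;U)}\,,\qquad A=\max_{|s|=R}\|h(s)\|_U\,.
\]
We have $E=E_0+E_1$, where
\[
E_0(t)=\frac1{2\pi i}\oint_{|s|=R}e^{st}h(s)\dd s\,,\qquad E_1(t)=\sum_{n\in\mathcal{I},\pm}c_n^\pm\Psi_ne^{\sigma_n^\pm t}\,.
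\]
By~(\ref{eq:Riesz2}), $\|v_1\|\le C(A+\delta)$.

It follows from~(\ref{eq:yhat}) that $\hat y_{v_0}-\hat\chi=h-\hat y_{v_1}$ is bounded by $C(A+\delta)$ on $|s|=R$. The polynomial $q_0=\prod_{n\notin\mathcal{I}}\left(qp+\lambda_n^2q\right)$ has no zero in common with $q$, and $q_0q^k(\hat y_{v_0}-\hat\chi)$ is a polynomial. By the maximum principle, $\hat y_{v_0}-\hat\chi$ is bounded by $C^k(A+\delta)$ on fixed small circles around the zeros of $q_0$. The function $\hat\chi$ is holomorphic inside these circles. So the coefficients of all the principal parts of $\hat y_{v_0}$ are bounded by $C^k(A+\delta)$.

These coefficients determine the strictly proper function $\hat y_{v_0}$, and $\hat y_{v_0}$ determines $v_0$. Indeed, $p$ takes a generic value at two or more distinct points. So $\hat y_{v_0}=0$ forces
\[
\sum_{n\notin\mathcal{I}}\frac{\lambda_n\alpha_n\Psi_n}{\omega+\lambda_n^2}\equiv0\,,\qquad\sum_{n\notin\mathcal{I}}\frac{\beta_n\Psi_n}{\omega+\lambda_n^2}\equiv0\,,
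\]
and then $v_0=0$ by the remark after~(\ref{eq:Riesz}). Since $v_0$ lies in a fixed finite dimensional space, we conclude that
\begin{equation}\label{eq:v}
\|v\|\le C^k(A+\delta)\,.
\end{equation}

Fix $\nu\in(\kappa,\nu')$ and put $m=\lceil\nu k\rceil$. By~(\ref{eq:v}), it is sufficient to prove that $A\le m^m\delta$ for all $v$ and $\chi$ when $k$ is large. Suppose that this is false. Then for infinitely many $k$ there are $v$ and $\chi$, depending on $k$, such that
\begin{equation}\label{eq:contra}
A=1\,,\qquad\delta\le m^{-m}\,,\qquad\|v\|\le C^k\,.
\end{equation}
From now on $k$ runs over these values, and we write $h_k$ for $h$.

\paragraph{Step 2: $h_k$ is small far from the origin.}
Let $\tau=(T-T_0)/m$ and $(\nabla u)(t)=u(t+\tau)-u(t)$. The operator $\nabla^m$ maps $L^2(0,T;U)$ to $L^2(0,T_0;U)$ with norm at most $2^m$. It multiplies $e^{st}$ by $(e^{s\tau}-1)^m$, and $|e^{s\tau}-1|\le C/m$ on $|s|=R$. So~(\ref{eq:contra}) bounds both $\nabla^mE$ and $\nabla^mE_0$ by $(C/m)^m$. Hence
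\begin{equation}\label{eq:E1}
\|\nabla^mE_1\|_{L^2(0,T_0;U)}\le(C/m)^m\,.
\end{equation}

Let $s$ vary in a compact subset $Q$ of $\{|s|>R\}$ which contains no $\sigma_n^\pm$. Inverting the Laplace transform $h_k(\sigma)/(\sigma-s)$ we find
\begin{align*}
\int_0^te^{s(t-t')}E(t')\dd t'=h_k(s)e^{st}&+\frac1{2\pi i}\oint_{|\sigma|=R}\frac{e^{\sigma t}h_k(\sigma)}{\sigma-s}\dd\sigma\\
&+\sum_{n\in\mathcal{I},\pm}\frac{c_n^\pm}{\sigma_n^\pm-s}\Psi_ne^{\sigma_n^\pm t}\,.
\end{align*}
We apply $\nabla^m$ and take norms in $L^2(0,T_0;U)$. The left hand side and the contour integral contribute at most $C_Q(C/m)^m$, by~(\ref{eq:contra}). So does the last sum, by~(\ref{eq:Riesz2}) and~(\ref{eq:E1}), since the factors $1/(\sigma_n^\pm-s)$ are bounded. Here \emph{$C$ does not depend on $Q$}, and $C_Q$ does not depend on $k$. For large $k$ we have $|e^{s\tau}-1|\ge|s|\tau/2$ on $Q$. Therefore
\begin{equation}\label{eq:decay}
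\|h_k(s)\|_U\le C_Q\left(C/|s|\right)^m\qquad(s\in Q\,,\ k\mbox{ large})\,.
\end{equation}

\paragraph{Step 3: application of Lemma~\ref{lem:W}.}
Choose unit vectors $\psi_k\in U$ such that $H_k(s)=\langle h_k(s),\psi_k\rangle_U$ has maximum modulus $1$ on $|s|=R$. By~(\ref{eq:yhat}),
\[
H_k(s)=Y_k(p(s))+sZ_k(p(s))-\varphi_k(s)\,,\qquad\varphi_k=\langle\hat\chi,\psi_k\rangle_U\,,
\]
where $Y_k$ and $Z_k$ are rational. Let $\Theta$ be an entire function whose zeros are exactly the points $-\lambda_n^2$. The function $\omega\mapsto\Theta(\omega)\gamma_1(\omega+L)^{-1}$ is entire, with values in the bounded operators from $L^2(\Omega)$ to $U$. So $\Theta Y_k$ and $\Theta Z_k$ are entire. By~(\ref{eq:contra}) they are bounded by $C_\rho C^k$ on $|\omega|\le\rho^2$, with $C$ independent of $\rho$.

In particular $|\varphi_k|\le C^k$ on $|s|=R$. The function $\varphi_k$ is holomorphic outside this circle and vanishes at infinity, and $q^{\lfloor k/2\rfloor}\varphi_k$ is a polynomial. Moreover $|q|^{-1}\le C(1+|p|)$ on $|s|\le R$. The maximum principle, on each side of the circle, gives
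\begin{equation}\label{eq:phi}
|\varphi_k(s)|\le C^k\left(1+|p(s)|\right)^{k/2}\qquad\mbox{for every } s\,.
\end{equation}

Let $g_j=\left(\Theta(\omega)H_k(s_j)\right)_k$. These sequences are holomorphic on $\Sigma$, moderate, and permuted by $G$. They are nonzero in $\cR$, because $\Theta(p(s))$ has no zero on $|s|=R$. From~(\ref{eq:decay}) and~(\ref{eq:phi}),
\begin{equation}\label{eq:degs}
\deg g_1\le-\nu\,,\qquad\deg g_2\le-\nu\,,\qquad\deg g_j\le1\quad(j\ge3)\,.
\end{equation}
Estimate~(\ref{eq:decay}) applies directly on $\cC_\rho$ when $\rho\notin\{\lambda_n\}$, and the remaining values of $\rho$ are covered by the maximum principle.

For $5\le j\le r+2$ (there is no such $j$ if $r\le2$) and a function $F$ of $s$, put
\[
\mathcal{D}_jF=(s_3-s_4)F(s_j)+(s_4-s_j)F(s_3)+(s_j-s_3)F(s_4)\,.
\]
The operator $\mathcal{D}_j$ annihilates every function of the form $Y(p(s))+sZ(p(s))$, and in particular every $p_l$. Since $\varphi_k$ is a linear combination of the $\hat N_l$, it differs from such a function by a polynomial in $s$. The roots $s_3,s_4,s_j$ are finite at $x_\infty$, and so $\mathcal{D}_j\varphi_k$ is holomorphic at $x_\infty$. By~(\ref{eq:phi}) it is bounded by $C^k$ on a fixed curve $\cC_{\rho_0}$. The same bound then holds on every $\cC_\rho$ with $\rho\ge\rho_0$. Since $\mathcal{D}_jH_k=-\mathcal{D}_j\varphi_k$, we get
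\begin{equation}\label{eq:degu}
\deg u_j\le0\,,\qquad\mbox{where}\quad u_j=(s_3-s_4)g_j+(s_4-s_j)g_3+(s_j-s_3)g_4\,.
\end{equation}

Let
\[
\cV_1=\M g_1+\M g_2\,,\qquad\cV_2=\cV_1+\sum_{j\ge5}\M u_j\,.
\]
The quotient $\cV/\cV_2$ is spanned by $g_3$ if $r=1$, and by $g_3,g_4$ if $r\ge2$. So its dimension is at most $2\kappa$. We select a basis of $\cV$ first among $g_1,g_2$, then among the $u_j$, and finally among these generators. Lemma~\ref{lem:W}, (\ref{eq:degs}) and~(\ref{eq:degu}) give
\[
\nu\dim\cV_1\le\dim\cV/\cV_2\le2\kappa\,.
\]
Since $\nu>\kappa$, we must have $\dim\cV_1=1$, i.e.\ $\M g_1=\M g_2$. An element of $G$ which sends $g_1$ to $g_3$ then shows that $\M g_3=\M g_j$ for some $j\ne3$. There are three cases.
\begin{itemize}
\item If $j\le2$, then $g_3\in\cV_2$.
\item If $j=4$, then $g_4\in\M g_3$.
\item If $j\ge5$, the definition of $u_j$ gives $g_4\in\cV_2+\M g_3$.
\end{itemize}
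In each case $\dim\cV/\cV_2\le2\kappa-1$. Hence $\nu\le2\kappa-1\le\kappa$, a contradiction.

\emph{The proof of Lemma~\ref{lem:obs}, and so that of Theorem~\ref{teo:main}, is complete.}\fine

\section*{Appendix}

We prove the facts stated in Section~\ref{sec:roots}. Let $a$ be a nonzero polynomial which vanishes at the finite critical values of $\omega$. Then $\partial=a(\omega)\,{\rm d}/{\rm d}\omega$ is a $G$-invariant holomorphic vector field on $\Sigma$. By Cauchy's estimates it defines a derivation of $\cR$.

\begin{Lemma}\label{lem:field}
The ring $\cR$ is an integral domain. If $b_1,\dots,b_N\in\cR$ are linearly independent over $\F$, then their Wronskian $\det(\partial^{l-1}b_j)_{1\le l,j\le N}$ is not zero.
\end{Lemma}

\Proof The surface $\Sigma$ is connected. So, by the two constants theorem, a moderate sequence $u$ is negligible as soon as $[u]_E=-\infty$ for one closed disc $E$.

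Fix a coordinate disc $|x|\le20$ in $\Sigma$ on which $\partial$ does not vanish, and let $u\ne0$ in $\cR$. For $k$ in a set of the ultrafilter we have
\[
\max_{|x|\le1}|u_k|\ge e^{-Ck}\,,\qquad\max_{|x|\le20}|u_k|\le e^{Ck}\,.
\]
We recall Cartan's minimum modulus theorem~\cite[Ch.~I, Theorem~11]{Levin}. If $F$ is holomorphic on $|x-x_0|\le2e\varrho$, with $F(x_0)=1$ and $|F|\le B$, then for small $\varepsilon>0$ we have $\log|F|\ge-C_\varepsilon\log B$ on $|x-x_0|\le\varrho$, outside discs whose radii add up to at most $\varepsilon\varrho$. We apply it with $\varrho=3$, at a point $x_0$ where $|u_k|$ attains its maximum on $|x|\le1$. We obtain radii $\varrho_k\in[1,2]$ such that
\[
|u_k|\ge e^{-C'k}\qquad\mbox{on } |x|=\varrho_k\,.
\]

If $uv=0$, then $v_k$ is smaller than every exponential on these circles. By the maximum principle $[v]_{\{|x|\le1\}}=-\infty$, and so $v=0$. Hence $\cR$ is an integral domain.

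Suppose now that $u\,\partial v-v\,\partial u=0$. Then the derivative of $v_k/u_k$ is smaller than every exponential on these circles. Let $c_k$ be the value of $v_k/u_k$ at $x=\varrho_k$. The sequence $c=(c_k)$ is moderate, and integration along the circles shows that $v_k-c_ku_k$ is smaller than every exponential there. As before, $v=cu$.

Thus $\F$ is the field of constants of the differential field of fractions of $\cR$. In a differential field, the Wronskian vanishes only for elements which are linearly dependent over the constants (see~\cite[Ch.~III]{Kap}).\fine

\noindent{\bf\underline{Proof of Lemma~\ref{lem:W}}.} For elements of degree less than $+\infty$ we have
\[
\deg(u+v)\le\max\{\deg u,\deg v\}\,,\quad\deg(uv)\le\deg u+\deg v\,,\quad\deg\partial u\le\deg u\,.
\]
The last inequality follows from Cauchy's estimate in the annulus between $\cC_{\rho/2}$ and $\cC_{2\rho}$. The elements of $\F$ and of $\cO$ have degree at most $0$.

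We follow the idea of~\cite{Osg,Ste}, and multiply the $g_j$ by a large space of coefficients. Let $V_l$ be the $\F$-span of the functions of $\cO$ which are $O(|\omega|^l)$ at every point of $\omega^{-1}(\infty)$. Then $V_l$ is $G$-invariant, $V_lV_{l'}\subseteq V_{l+l'}$, and $\M$ is the field of fractions of $\bigcup_lV_l$. Functions of $\cO$ which are independent over $\mathbb{C}$ remain independent over $\F$, by the equivalence of norms in finite dimension. So, by the Riemann--Roch theorem, $n_l=\dim_\F V_l$ is a strictly increasing affine function of $l$ for large $l$.

Consider the $G$-invariant, finite dimensional $\F$-vector space
\[
\mathcal{S}_l=\sum_{j=1}^{r+2}V_l\,g_j\,.
\]
Let $a_0\in\bigcup_lV_l$, $a_0\ne0$, be a common denominator of the coordinates of the $g_j$ in the basis $u_1,\dots,u_m$. There is an integer $l_0$ such that, for every $l\ge l_0$,
\[
\bigoplus_{j=1}^mV_{l-l_0}u_j\subseteq\mathcal{S}_l\,,\qquad a_0\mathcal{S}_l\subseteq\bigoplus_{j=1}^mV_{l+l_0}u_j\,.
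\]
Hence $\mathcal{S}_l$ has a basis made of $n_{l-l_0}$ elements of $V_{l-l_0}u_j$ for each $j$, and of at most $m(n_{l+l_0}-n_{l-l_0})$ further elements. The number of these further elements is bounded independently of $l$, and their degree is at most $\max_j\deg g_j$.

Let $W$ be the Wronskian of this basis. By Lemma~\ref{lem:field}, $W\ne0$. The rules for the degree give
\[
\deg W\le n_{l-l_0}(d_1+\dots+d_m)+C\,,
\]
with $C$ independent of $l$.

Suppose that $d_1+\dots+d_m<0$, and fix $l$ so large that $\deg W<0$. Then $[W]_{\cC_\rho}\to-\infty$ as $\rho\to+\infty$. For $\vartheta\in G$, the element $W\circ\vartheta$ is the Wronskian of another basis of $\mathcal{S}_l$. So $W\circ\vartheta=c_\vartheta W$ with $c_\vartheta\in\F$. The finite group $G$ permutes transitively the components of $\{|\omega|=\rho^2\}$. Hence, by the maximum principle,
\[
[W]_{\{|\omega|\le\rho^2\}}\le[W]_{\cC_\rho}+C'\,,
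\]
where $C'$ does not depend on $\rho$. Every compact subset of $\Sigma$ lies in $\{|\omega|\le\rho^2\}$ for large $\rho$. Letting $\rho\to+\infty$ we see that $W$ is negligible, which contradicts $W\ne0$.\fine

\end{document}
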